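\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\g{\mathfrak g}
\def\V{\mathcal V}
\def\W{\mathcal W}
\def\PP{\mathcal P}
\def\dist{\operatorname{dist}}

\title[Local controllability at almost every point]{A bracket criterion for small-time local controllability at almost every point:\\ general and control-polynomial analytic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider analytic control systems with a compact subanalytic control set, assuming neither symmetry nor affine dependence on the control. In the first part we prove that, at every point of an open set of full measure, small-time local controllability is equivalent to a weighted Lie bracket condition on finitely many selections of the convexified dynamics. At these points controllability implies a ball-box estimate, with rational exponents, for the round-trip minimum time, and it survives all perturbations of sufficiently high order. For invariant systems on Lie groups no point is exceptional. In general the exceptional null set cannot be removed, and it may contain all the equilibria of a system with drift.

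In the second part the dynamics and a running cost $l\ge0$ are polynomial in the control, with analytic coefficients, and the control set is semialgebraic and possibly unbounded. For almost every point target we characterize local asymptotic controllability with small cost. For these targets, the existence of a $p_0$-Minimum Restraint Function with $p_0>0$ implies exact local controllability with a H\"older bound on the cost.
\end{abstract}

\maketitle

\section{Introduction}

Our starting point is the study of control-polynomial dynamics by Lai, Motta and Rampazzo \cite{LMR}. We consider a system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad (x,u)\in\Omega\times U,
\end{equation}
where $\Omega\subset\R^n$ is open, and we write $T(x,x')$ for the infimum of the times in which $x$ can be steered to $x'$. The system is \emph{small-time locally controllable} (STLC) at $x_0$ if $T(x_0,x')\to0$ as $x'\to x_0$.

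Suppose first that $f=\sum u_if_i$, with analytic $f_i$, and that $U$ is a bounded neighborhood of the origin. Then STLC is equivalent to the Lie algebra rank condition, by the theorems of Chow--Rashevskii and Nagano (see \cite{Jur}), and the ball-box theorem \cite{NSW} gives the size of $T$. In \cite{LMR} it is shown that the convex hull of a \emph{near-control-affine} polynomial contains an affine system, which gives access to the Chow--Rashevskii theorem. For other polynomials, that paper suggests working with \emph{weak subsystems}, that is, with selections of $x\mapsto co\,f(x,U)$. We prove that, once these selections may depend on a small parameter, they decide local controllability at almost every point. We assume the following.

\medskip
\noindent{\bf Hypothesis S.} {\it The set $U\subset\R^m$ is nonempty, compact and subanalytic, and $f$ is analytic on a neighborhood of $\Omega\times U$.}
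\medskip

Let us set
\begin{equation}\label{C}
C(x):=co\,\big(f(x,U)\cup\{0\}\big).
\end{equation}

\begin{definition}\label{defneutral}
A \emph{scaled subsystem} of $C$ on an open set $O$ is a finite family of analytic maps $v_i:O\times\,]-\tau_0,\tau_0[\,\to\R^n$ such that $v_i(x,\tau)\in\tau C(x)$ for $\tau\ge0$. Write
\[
v_i(x,\tau)=\sum_{j\ge1}\tau^jv_{ij}(x).
\]
Give the vector field $v_{ij}$ the weight $j$, and give an iterated Lie bracket the sum of the weights of its entries. Let $F_j(x)$ be the span at $x$ of the fields and brackets of weight at most $j$, with $F_0=0$. Let $E_j(x)$ be the span of $F_{j-1}(x)$ and of the values at $x$ of the brackets of weight $j$ having at least two entries. The subsystem is \emph{bracket generating} if $F_L\equiv\R^n$ for some $L$. It is \emph{neutral} if
\begin{equation}\label{neutral}
\sum_iv_{ij}(x)\in E_j(x)\qquad\forall x\in O,\ \forall j\ge1.
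\end{equation}
\end{definition}

For a symmetric system one takes the fields $\pm\tau f_i$, whose sum is zero. Condition \eqref{neutral} allows a nonzero sum, provided that at each order it is absorbed by brackets and by terms of lower order. Here is our main result.

\begin{theorem}\label{main}
Assume Hypothesis {\bf S}. There is an open set $\Omega_0\subset\Omega$, with $\Omega\setminus\Omega_0$ of Lebesgue measure zero, such that for every $x_0\in\Omega_0$ the following are equivalent.
\begin{itemize}
\item[{\bf (a)}] System \eqref{sys} is STLC at $x_0$.
\item[{\bf (b)}] On some neighborhood of $x_0$, $C$ has a neutral, bracket generating scaled subsystem.
\item[{\bf (c)}] There are an analytic frame $g_1,\dots,g_n$ near $x_0$, rational numbers $\omega_1,\dots,\omega_n\ge1$ and $K>0$ such that
\[
K^{-1}\max_h|\zeta_h|^{1/\omega_h}\le T(x,x')+T(x',x)\le K\max_h|\zeta_h|^{1/\omega_h}
\]
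whenever $x$ is near $x_0$, $\zeta$ is near $0$ and $x'=\exp(\sum_h\zeta_hg_h)(x)$.
\item[{\bf (d)}] There is an integer $N$ such that $\dot x=\tilde f(x,u)$, $u\in U$, is STLC at $x_0$ whenever $\tilde f$ is continuous, Lipschitz in $x$, and $\sup_{u\in U}|\tilde f(x,u)-f(x,u)|=O(|x-x_0|^N)$.
\end{itemize}
\end{theorem}

The four properties are preserved by analytic diffeomorphisms. Hence, for a left-invariant system on a Lie group satisfying Hypothesis {\bf S}, they are equivalent at \emph{every} point. In general the exceptional set is needed: the system $\dot x_1=u$, $\dot x_2=x_1$, $|u|\le1$, satisfies (a) at the origin but not (c). The theorem is informative when $0\in co\,f(x,U)$ on an open set, for instance when $f(x,0)\equiv0$. It does not decide controllability at an isolated equilibrium of a system with drift.

Sufficient conditions based on weights and nilpotent approximations are due to Hermes, Sussmann, and Bianchini and Stefani \cite{Her,Sus,BS}, and our proof that (b) implies (a) follows their method. Aguilar and Lewis \cite{AL} characterize STLC for a class of homogeneous systems. The recent necessary conditions and sufficient conditions for control-affine systems at an equilibrium can be found in \cite{BM,Mar}. The new parts of Theorem \ref{main} are the \emph{necessity} of (b) and the two-sided estimate (c). To our knowledge, no such characterization was available for general non-affine systems, even at generic points. Agrachev \cite{Agr} asked whether STLC of an analytic system forces polynomial growth of the reachable sets, and whether it is determined by a finite jet. Jafarpour \cite{Jaf} showed that the first property implies the second. By (c) and (d), both hold at the STLC points of $\Omega_0$. We claim nothing about the other points.

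The difficulty comes from the curvature of $C(x)$ at the origin. In Subsection \ref{example} we exhibit two control-polynomial systems with the same Lie algebra and the same cones of directions, of which exactly one is STLC. To prove necessity, we replace a short closed trajectory by finitely many points and velocities on which polynomials behave as they do along a closed curve. Unlike trajectories, these configurations form a subanalytic set, so they can be chosen to be Puiseux series in the duration. A blow-up then gives \eqref{neutral} up to a high order, and a uniform \L ojasiewicz inequality makes it exact.

\medskip
The last part of the paper deals with unbounded controls and degenerate costs, as in \cite{LMR}.

\medskip
\noindent{\bf Hypothesis P.} {\it The set $U\subset\R^m$ is nonempty and semialgebraic. The dynamics $f$ and the running cost $l$ are polynomials in $u$ with coefficients analytic on $\Omega$, and $l\ge0$ on $\Omega\times U$.}
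\medskip

The cost of a trajectory, generated by a locally bounded control, is $\int l(x,u)\,dt$. No coercivity is assumed, and $l$ may vanish. We only need the local content of the notion of \emph{$p_0$-Minimum Restraint Function} of \cite{LMR}. For the target $\{x_0\}$, this is a continuous function $W$ near $x_0$, zero at $x_0$, positive and locally semiconcave elsewhere, such that
\begin{equation}\label{MRF}
\inf_{u\in U}\big\{\langle p,f(x,u)\rangle+p_0\,l(x,u)\big\}<0
\end{equation}
for every $x\ne x_0$ and every limiting gradient $p\in D^*W(x)$. In Subsection \ref{reduced} we associate with $(f,l)$ a compact convex set $C_*(x)$ of reduced velocities.

\begin{theorem}\label{mainpol}
Assume Hypothesis {\bf P}. There is an open set $\Omega_0\subset\Omega$ of full measure such that for every $x_0\in\Omega_0$ the following are equivalent.
\begin{itemize}
\item[{\bf (a)}] For every $\varepsilon>0$, each point close enough to $x_0$ can be steered arbitrarily close to $x_0$ inside $B(x_0,\varepsilon)$, at a cost at most $\varepsilon$.
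\item[{\bf (b)}] On some neighborhood of $x_0$, $C_*$ has a neutral, bracket generating scaled subsystem.
\item[{\bf (c)}] There are $K,\theta>0$ such that, for all $x,x'$ near $x_0$, a piecewise constant control steers $x$ to $x'$ in finite time, along a trajectory whose cost and diameter are at most $K|x-x'|^\theta$.
\end{itemize}
These conditions hold if the target $\{x_0\}$ admits a $p_0$-Minimum Restraint Function with $p_0>0$.
\end{theorem}

In \cite{LMR} such a function yields the bound $V\le W/p_0$ for the value function $V$, along trajectories which may need infinite time. For almost every point target, we obtain $V(z)\le K|z-x_0|^\theta$ along trajectories of finite duration, whatever the modulus of continuity of $W$.

\medskip
We close this section with notation and preliminary facts. In Section \ref{secneutral} we derive Theorem \ref{main} from two results on short loops, which are proved in Section \ref{secloops}. Section \ref{secpol} treats control-polynomial systems. The Appendix contains the proofs of two lemmas of a classical nature.

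\subsection{Preliminary concepts and notation}

A statement holds \emph{generically} on an open set $O$ if every point of an open subset of full measure has a neighborhood on which it holds. In proving such a statement we may discard a closed null set and pass to a small ball around any remaining point. We call this a \emph{generic shrinking}, and we keep the name $O$ for the ball. By Lindel\"of's theorem, any bounded number of successive generic shrinkings is allowed.

\emph{Definable} means globally subanalytic, that is, definable in the o-minimal structure $\R_{an}$. Semialgebraic sets are definable, and so are restrictions of analytic maps to relatively compact balls and boxes. Definability is preserved by first-order formulas. We use three known facts.
\begin{itemize}
\item[(D1)] A definable family of nonempty sets has a definable selection. A definable map on an open set is generically analytic \cite{DM}.
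\item[(D2)] Let $\sigma:O\times\,]0,\rho_0[\,\to\R^N$ be definable and bounded. Generically on $O$, there is an integer $q\ge1$ such that $\sigma(x,\tau^q)$, restricted to small $\tau>0$, extends analytically across $\tau=0$ \cite{Paw}.\footnote{In \cite{Paw} the map $\sigma$ is also analytic. The set where it is not has dimension at most $n$, so its frontier has dimension less than $n$. A generic shrinking, with a smaller $\rho_0$, avoids this set.}
\item[(D3)] Let $\phi_a:\,]0,1]\to\R$ be a definable family of functions. There is a finite set of rational numbers such that each $\phi_a(t)$ either vanishes for small $t$ or is asymptotic, as $t\to0$, to $c_at^r$, with $c_a\neq0$ and $r$ in that set \cite{Mil,DM}.
\end{itemize}
Applying (D2) to an indicator function, we see that a definable subset of $O\times\,]0,1[$ generically either contains or misses $O\times\,]0,\rho_0[$, for some $\rho_0>0$.

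A \emph{velocity map} on $O$ is a multifunction $C$, with bounded definable graph, whose values are compact convex subsets of $\R^n$ containing $0$. Under Hypothesis {\bf S}, \eqref{C} is a velocity map on every relatively compact ball. Definition \ref{defneutral} applies to any velocity map.

We also use Krener's theorem \cite{Kre}. If the Lie algebra generated by a family of smooth vector fields has rank $n$ at $x$, there is a finite subfamily with the following property: for every $\varepsilon>0$, some composition of $n$ of its flows, applied to $x$, has rank $n$ with respect to the times at a point of $]0,\varepsilon[^n$. The same holds for backward flows. If instead the rank is constant and less than $n$, Frobenius' theorem gives a local first integral with nonzero differential. The Lie rank of an analytic family is generically constant.

\medskip
A \emph{weighted family} is a set of analytic vector fields with positive integer weights. The spaces $F_j$ and $E_j$ are defined for it as in Definition \ref{defneutral}. The family is \emph{regular} if every $F_j$ has constant dimension. This holds generically, since the maximal dimensions of the $F_j$ stabilize. For a regular family, the involutive distribution $\bigcup_jF_j$ is called its \emph{distribution}. Taking brackets of sections, one has
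\begin{equation}\label{filtration}
[F_i,F_j]\subset F_{i+j},\qquad E_j=F_{j-1}+\sum_{0<i<j}[F_i,F_{j-i}].
\end{equation}
Thus $\g_x:=\bigoplus_jF_j(x)/F_{j-1}(x)$ is a graded nilpotent Lie algebra, and
\[
[\g_x,\g_x]=\bigoplus_jE_j(x)/F_{j-1}(x).
\]

Suppose moreover that $F_L=\R^n$. An \emph{adapted frame} is a local analytic frame $g_1,\dots,g_n$, with integers $1\le a_h\le L$, such that $F_j=\operatorname{span}\{g_h:a_h\le j\}$. It identifies $\g_x$ with $\R^n$. Through the exponential map we also identify with $\R^n$ the simply connected group $G_x$ of $\g_x$. Set
\[
\Phi_x(\zeta):=\exp\Big(\sum_h\zeta_hg_h\Big)(x),\qquad
\Psi_{x,\tau}(z):=\Phi_x(\tau^{a_1}z_1,\dots,\tau^{a_n}z_n).
\]
For small $\tau>0$, the map $\Psi_{x,\tau}^{-1}$ is defined on a fixed ball around $x$, where its Lipschitz constant is $O(\tau^{-L})$.

The first lemma below is the usual nilpotent approximation at a regular point (see \cite{Goo,Bel}). The second is a form of the controllability theorem of Hilgert, Hofmann and Lawson \cite{HHL}. Both are proved in the Appendix.

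\begin{lemma}\label{blowup}
Let $w=\sum_{j\ge1}\tau^jw_j$ be analytic in $(x,\tau)$, each $w_j$ being a section of $F_j$. Let $\bar w\in\g_x$ be the element whose component of degree $j$ is the class of $w_j(x)$. Then the pull-back $\Psi_{x,\tau}^*w(\cdot,\tau)$ extends analytically in $(x,z,\tau)$ to a neighborhood of $\{\tau=0\}$. At $\tau=0$ it is the left-invariant field on $G_x$ determined by $\bar w$.
\end{lemma}

\begin{lemma}\label{semigroup}
Let $G$ be a simply connected nilpotent Lie group with Lie algebra $\g$. Let $\mathcal S\subset\g$ be a set whose image positively spans $\g/[\g,\g]$. For every $z\in G$ there are $Y_1,\dots,Y_N\in\mathcal S$ and a point of $]0,+\infty[^N$ at which the map $t\mapsto e^{t_1Y_1}\cdots e^{t_NY_N}$ takes the value $z$ and has rank $\dim G$.
\end{lemma}

\section{Neutral subsystems}\label{secneutral}

\subsection{Motions generated by a neutral subsystem}

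\begin{proposition}\label{suff}
Let $(v_i)$ be a regular, neutral scaled subsystem of a velocity map $C$ near $x_0$. Assume that $F_L=\R^n$ and that $v_i\in\tau^qC$ for some integer $q\ge1$. There is $K$ such that, for $x$ near $x_0$, small $\tau>0$ and $x',x''\in\Psi_{x,\tau}([-1,1]^n)$, the following hold.
\begin{itemize}
\item[{\bf (i)}] The point $x'$ is joined to $x''$ by a finite concatenation of forward integral curves of the fields $v_i(\cdot,c\tau)$, $0<c\le1$, of total duration at most $K$.
\item[{\bf (ii)}] If $C$ is given by \eqref{C}, then $T(x',x'')\le K\tau^q$. For $x=x_0$ the same holds for every system $\tilde f$ as in Theorem \ref{main}(d) with $N=L$, for $\tau$ small depending on $\tilde f$.
\end{itemize}
\end{proposition}

\begin{proof}
Lemma \ref{blowup} associates with $v_i(\cdot,c\tau)$ the element $\bar v_i(c)=\sum_jc^j[v_{ij}(x_0)]$ of $\g_{x_0}$. As $i$ and $c$ vary, these elements span the same space as the classes $[v_{ij}(x_0)]$, so they span $\g_{x_0}$ modulo $[\g_{x_0},\g_{x_0}]$. By \eqref{neutral}, $\sum_i\bar v_i(c)\in[\g_{x_0},\g_{x_0}]$ for each $c$. Hence they span the quotient positively.

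Fix $z',z''\in[-1,1]^n$. By Lemma \ref{semigroup}, some map $t\mapsto z'e^{t_1Y_1}\cdots e^{t_MY_M}$, with factors among the $\bar v_i(c)$, takes the value $z''$ with rank $n$ at positive times. Freezing all but $n$ times, we obtain a diffeomorphism $P$ from a small closed ball of positive times onto a neighborhood of $z''$. By Brouwer's theorem there is $\eta>0$ such that the image of any continuous map within uniform distance $\eta$ of $P$ contains $B(z'',\eta)$.

Start now from $\Psi_{x,\tau}(z)$, follow the corresponding fields $v_i(\cdot,c\tau)$ for the same times, and read the end point in the chart $\Psi_{x,\tau}$. By Lemma \ref{blowup}, the resulting map is within $\eta/2$ of $P$ when $(x,z,\tau)$ is near $(x_0,z',0)$. A finite cover of the compact set of pairs $(z',z'')$ gives (i).

For (ii), note that all these curves lie in the interior of a ball of radius $O(\tau)$ around $x$. Let $v$ be one of the fields used. A partition of unity on the doubled ball gives finitely many $u_a\in U$ and smooth functions $\lambda_a\ge0$ with
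\begin{equation}\label{relax}
\sum_a\lambda_a\le\tau^q,\qquad \Big|v-\sum_a\lambda_af(\cdot,u_a)\Big|\le\tau^{L+1}.
\end{equation}
By Gronwall's lemma and Trotter's product formula, the flow of $v$ for a bounded time differs by $O(\tau^{L+1})$ from a composition of flows of the fields $\lambda_af(\cdot,u_a)$. This composition is continuous in the time and in the initial point. It follows a reparameterized trajectory of \eqref{sys}, whose true duration is $O(\tau^q)$ once the Trotter step is small enough. In the chart the error is $O(\tau)<\eta/2$, so the covering property persists.

If $x=x_0$ and $f$ is replaced by $\tilde f$, the second bound in \eqref{relax} changes by $O(\tau^{q+L})$, and the same argument applies.
\end{proof}

The box $\Psi_{x,\tau}([-1,1]^n)$ contains a ball around $x$ of radius comparable to $\tau^L$. So (ii) implies
\begin{equation}\label{holder}
T(x,x')+T(x',x)\le K'|x-x'|^{1/L}\qquad\text{for $x,x'$ near $x_0$.}
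\end{equation}

\subsection{The main result}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{loops} below, starting from the subsystem $\{0\}$. After a generic shrinking we have on $O$ a regular neutral scaled subsystem, with distribution $D$, such that all sufficiently short closed trajectories in $O$ are tangent to $D$. We may also assume that the Lie rank of the fields $f(\cdot,u)$ is constant.

Suppose that $D=\R^n$. Then (b) holds at every point of $O$, and so do (a) and (d), by Proposition \ref{suff}. By Proposition \ref{ballbox} below, (c) holds after one more generic shrinking.

Suppose that $D\ne\R^n$, and that the system is STLC at some $x_0\in O$. Then it has no local first integral, so the Lie rank is $n$. By Krener's theorem there are nonempty open sets, arbitrarily close to $x_0$, whose points can be steered to $x_0$ in arbitrarily short time. By STLC, these points lie on arbitrarily short closed trajectories through $x_0$. Thus an open set is contained in the plaque of $D$ through $x_0$, which is absurd. So (a) fails throughout $O$. Conditions (c) and (d) imply (a), so they fail too. Finally, (b) would give STLC at the regular points of the subsystem, by Proposition \ref{suff}. Hence (b) fails as well.
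\end{proof}

\subsection{An example: area against dissipation}\label{example}

Let $d\ge2$ be even, let $U$ be the closed unit disc of $\R^2$, and consider
\begin{equation}\label{heis}
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2-x_2u_1+|u|^d.
\end{equation}
This system is left-invariant on the Heisenberg group. Put $Y_1=\partial_1-x_2\partial_3$ and $Y_2=\partial_2+x_1\partial_3$, so that $[Y_1,Y_2]=2\partial_3$. Neither the Lie algebra of the system nor the cone generated by $f(x,U)$ depends on $d$.

Take a closed trajectory through the origin, of duration $T$, and set $\ell=\int|u|\,dt$. By H\"older's inequality,
\begin{equation}\label{isop}
\frac{\ell^d}{T^{d-1}}\le\int|u|^d\,dt=\Big|\int(x_1u_2-x_2u_1)\,dt\Big|\le\ell^2.
\end{equation}
If $d=2$, closed trajectories with $T<1$ are constant. By the argument in the preceding proof, the system is nowhere STLC.

If $d\ge4$, the four fields
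\[
\tau^{d-2}f(x,\pm\tau\mathbf e_i)=\pm\tau^{d-1}Y_i+\tau^{2d-2}\partial_3,\qquad i=1,2,
\]
form a scaled subsystem. Their sum is $2\tau^{2d-2}[Y_1,Y_2]$, and this bracket has weight $2d-2$. So the subsystem is neutral, and \eqref{heis} is STLC everywhere. Proposition \ref{suff} with $q=d-2$, together with \eqref{isop} and the bound $|x_3|\le2\ell^2$, gives the exponents in Theorem \ref{main}(c):
\[
\omega_1=\omega_2=\frac{d-1}{d-2},\qquad\omega_3=\frac{2(d-1)}{d-2}.
\]
Unlike those of the symmetric theory, they need not be integers.

\section{Short loops}\label{secloops}

Let $C$ be a velocity map on $O$, with values in the ball of radius $M$, and let $D$ be an involutive analytic distribution. A \emph{$\rho$-loop modulo $D$} at $x$ is an absolutely continuous curve $\gamma:[0,T]\to O$, with $T\le\rho$, such that
\[
\gamma(0)=\gamma(T)=x,\qquad|\gamma-x|\le M\rho,\qquad\dot\gamma\in C(\gamma)+D(\gamma)\quad\text{a.e.}
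\]
When $C$ is given by \eqref{C}, every closed trajectory in $O$ of duration at most $\rho$ is such a loop.

\begin{theorem}\label{loops}
Let $D_0$ be the distribution of a regular neutral scaled subsystem of $C$ on $O$. Generically on $O$, there are a regular neutral scaled subsystem of $C$, with distribution $D\supset D_0$, and a number $\rho>0$, such that every $\rho$-loop modulo $D$ is tangent to $D$.
\end{theorem}

\subsection{Preliminary results}

In this subsection $x=(s,y)\in\R^r\times\R^{n-r}$, with $0\le r<n$, and $D=\R^r\times\{0\}$. Fix an integer $k\ge1$. Let $\PP$ be the space of polynomials in $y$ of degree at most $k$, regarded as functions of $x$, and let $\nu=\dim\PP$.

\begin{definition}
A \emph{pseudo-loop of size $\rho$} at $x$ is a finite list of pairs $(X_i,w_i)$, with $|X_i-x|\le M\rho$ and $w_i\in\rho\,C(X_i)$, such that some $w_i\notin D$ and, for every $\varphi\in\PP$,
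\begin{align}
&\sum_id\varphi(X_i)w_i=0,\label{P1}\\
&\max_i|\varphi(X_i)-\varphi(x)|\le\nu\sum_i|d\varphi(X_i)w_i|.\label{P2}
\end{align}
\end{definition}

Condition \eqref{P1} imitates the closedness of a loop, and \eqref{P2} its connectedness. Juxtaposing pseudo-loops of size $\rho$ at $x$ gives another one. For a fixed number of entries, being a pseudo-loop is a definable condition.

\begin{lemma}\label{discretize}
Let $\gamma$ be a $\rho$-loop modulo $D$ at $x$ which is not tangent to $D$. Then every point of $\gamma$ occurs among the $X_i$ in some pseudo-loop of size $\rho$ at $x$ with $N_0:=(\nu+1)^2+1$ entries.
\end{lemma}

\begin{proof}
Define $\Lambda_t\in\PP^*$ by $\Lambda_t\varphi=\varphi(\gamma(t))-\varphi(x)$. Then $\Lambda_0=\Lambda_T=0$. For almost every $t$ we have $\dot\Lambda_t\varphi=d\varphi(\gamma(t))c_t$ with $c_t\in C(\gamma(t))$.

In the span of the $\Lambda_t$, choose a basis $\Lambda_{t_1},\dots,\Lambda_{t_{\nu'}}$ whose determinant has maximal absolute value. By Cramer's rule, every $\Lambda_t$ is a combination of these with coefficients in $[-1,1]$. The times $t_a$ cut $[0,T]$ into at most $\nu+1$ intervals. On each interval the mean of $\dot\Lambda$ belongs to the convex hull of its values. By Carath\'eodory's theorem, the increment of $\Lambda$ there is a sum of at most $\nu+1$ terms $\theta_i\dot\Lambda_{t_i'}$, with $0\le\theta_i\le\rho$.

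Take $X_i=\gamma(t_i')$ and $w_i=\theta_ic_{t_i'}$. The sum of all the terms is $\Lambda_T=0$, which is \eqref{P1}. Each $\Lambda_{t_a}$ is a partial sum, so
\[
|\Lambda_t\varphi|\le\nu\sum_i|d\varphi(X_i)w_i|\qquad\forall t\in[0,T].
\]
This gives \eqref{P2}. Since $y\circ\gamma$ is not constant, it also shows that some $w_i\notin D$. We complete the list with copies of $(\gamma(t),0)$, where $\gamma(t)$ is the prescribed point.
\end{proof}

Suppose now that the maps $X_i(x,\tau)$, $w_i(x,\tau)$ are analytic near $O\times\{0\}$, where $O$ is a ball, and that for small $\tau>0$ they form a pseudo-loop of size $\tau^q$ at $x$. Since $X_i(x,0)=x$, the equations
\begin{equation}\label{defv}
v_i(X_i(x,\tau),\tau)=w_i(x,\tau)
\end{equation}
define locally a scaled subsystem, with $v_i\in\tau^qC$. Let $e\ge q$ be the least $j$ for which some $v_{ij}$ is not everywhere tangent to $D$. Let $F_j,E_j$ refer to the weighted family formed by the $v_{ij}$, by the fields $\partial/\partial s_h$ with weight $1$, and by the fields $\partial/\partial y_h$ with weight $L:=ke+1$.

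\begin{proposition}\label{key}
After a generic shrinking this family is regular, and:
\begin{itemize}
\item[{\bf (i)}] $\sum_iv_{ij}(x)\in E_j(x)+D$ for all $x\in O$ and $j\le ke$;
\item[{\bf (ii)}] locally uniformly in $x$, one has $y(X_i)-y(x)=O(\tau^e)$ and, for a suitable adapted frame, $\Psi_{x,\tau}^{-1}(X_i)=O(1)$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: an enlarged family.} The $y$-components of the $w_i$ are $O(\tau^e)$. Applying \eqref{P2} to linear polynomials, we get the first estimate in (ii).

There are analytic fields $\xi_{ij}$ such that $\xi_i:=\sum_{j=1}^L\tau^j\xi_{ij}$ satisfies
\begin{equation}\label{log}
\exp(\xi_i)(x)=X_i(x,\tau)+O(\tau^{L+1}).
\end{equation}
Indeed, the coefficient of $\tau^j$ on the left is $\xi_{ij}(x)$ plus the corresponding coefficient of $\exp(\sum_{j'<j}\tau^{j'}\xi_{ij'})(x)$, so the $\xi_{ij}$ are determined recursively. Flows tangent to $D$ preserve $y$. Hence the recursion also shows that $\xi_{ij}$ is tangent to $D$ for $j<e$.

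Add the $\xi_{ij}$, with weight $j$, to the weighted family, and call $F_j',E_j'$ the new spaces. After a generic shrinking both families are regular. We have $D\subset F_1'$, and $F_j'=D$ for $1\le j<e$. So the enlarged family has an adapted frame with
\[
g_h=\partial/\partial s_h,\ \ a_h=1\quad(h\le r),\qquad ds(g_h)=0,\ \ a_h\ge e\quad(h>r).
\]
In the rest of the proof $\g_x,G_x,\Phi_x,\Psi_{x,\tau}$ refer to this frame. By Lemma \ref{blowup}, \eqref{log} and the Lipschitz bound for $\Psi_{x,\tau}^{-1}$,
\begin{equation}\label{limX}
\Psi_{x,\tau}^{-1}(X_i(x,\tau))\to\bar\xi_i\qquad\text{as }\tau\to0^+,
\end{equation}
locally uniformly in $x$.

\emph{Step 2: characters are limits of polynomials in $y$.} Fix $x=(s_0,y_0)$, a weight $j\le ke$, and a linear form $\chi$ on $F_j'(x)$ which vanishes on $E_j'(x)+D$. Regard $\chi$ as a linear form on $\g_x$, equal to zero in the other degrees. It vanishes on $[\g_x,\g_x]$, so it is a homomorphism $G_x\to\R$. It also vanishes on the first $r$ basis vectors. Let
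\[
\psi(y):=\chi\big(\Phi_x^{-1}(s_0,y)\big),
\]
and let $\varphi\in\PP$ be the Taylor polynomial of $\psi$ of degree $k$ at $y_0$. We claim that
\begin{equation}\label{char}
\tau^{-j}\varphi\circ\Psi_{x,\tau}\to\chi\qquad\text{in }C^1_{loc}(\R^n).
\end{equation}

The $s$-component of $\Psi_{x,\tau}(z)$ is $s_0+\tau(z_1,\dots,z_r)$. Therefore the point with the same $y$-component and with $s=s_0$ is $\Psi_{x,\tau}(\pi_\tau(z))$, where $\pi_\tau(z)$ is obtained from $z$ by the time-one flow of
\[
-\sum_{h\le r}z_h\,\Psi_{x,\tau}^*(\tau\,\partial/\partial s_h),
\]
the coefficients $z_h$ being frozen. By Lemma \ref{blowup}, $\pi_\tau$ converges in $C^1_{loc}$ to the map $\pi_0(z)=z\cdot(-z_1,\dots,-z_r,0,\dots,0)$, where the product is taken in $G_x$. Since $\chi$ is homogeneous of degree $j$,
\[
\tau^{-j}\psi\circ\Psi_{x,\tau}=\chi\circ\pi_\tau\to\chi\circ\pi_0=\chi\qquad\text{in }C^1_{loc}.
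\]
Moreover, $y(\Phi_x(\zeta))=y_0$ when $\zeta_{r+1}=\dots=\zeta_n=0$. Thus $y\circ\Psi_{x,\tau}-y_0=O(\tau^e)$ in $C^1_{loc}$, and so $(\psi-\varphi)\circ\Psi_{x,\tau}=O(\tau^{(k+1)e})$ in $C^1_{loc}$. As $j<(k+1)e$, claim \eqref{char} follows.

\emph{Step 3: passage to the limit.} The derivative of $\chi$ along the left-invariant field $\bar v_i$ is the constant $\chi(v_{ij}(x))$. By \eqref{defv}, \eqref{limX}, \eqref{char} and Lemma \ref{blowup},
\[
\tau^{-j}\big(\varphi(X_i)-\varphi(x)\big)\to\chi(\xi_{ij}(x)),\qquad
\tau^{-j}d\varphi(X_i)w_i\to\chi(v_{ij}(x)).
\]
So \eqref{P1} and \eqref{P2} give
\[
\sum_i\chi(v_{ij}(x))=0,\qquad\max_i|\chi(\xi_{ij}(x))|\le\nu\sum_i|\chi(v_{ij}(x))|.
\]
Since $\chi$ and $x$ are arbitrary, for $j\le ke$ we have, everywhere on $O$,
\begin{equation}\label{two}
\sum_iv_{ij}\in E_j'+D,\qquad\xi_{ij}\in E_j'+D+\operatorname{span}_{i'}\{v_{i'j}\}.
\end{equation}

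Suppose that $j\le ke$ and that $F_{j'}'=F_{j'}$ for all $j'<j$. Then $E_j'=E_j$ by \eqref{filtration}, and $F_j'=F_j$ by the second relation in \eqref{two}. For $j\ge L$ both $F_j'$ and $F_j$ equal $\R^n$. By induction, the two families define the same spaces. Now (i) is the first relation in \eqref{two}, and \eqref{limX} completes (ii).
\end{proof}

\subsection{Proof of Theorem \ref{loops}}

Let $\V^0$ be a regular neutral scaled subsystem with distribution $D$. If $D=\R^n$ there is nothing to prove. Otherwise, we show that generically either the conclusion holds for $\V^0$, or there is a regular neutral scaled subsystem whose distribution strictly contains $D$. At most $n$ repetitions then prove the theorem.

The statement is invariant under analytic changes of coordinates, up to changing $\rho$. So we may assume that $D=\R^r\times\{0\}$.

\emph{Step 1: choice of $k$.} For $x\in O$ and a linear subspace $H\subset\R^n$, the function
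\[
t\mapsto\max\big\{\dist(v,C(x)\cap H):\ v\in C(x),\ \dist(v,H)\le t\big\}
\]
tends to $0$ with $t$, by compactness. These functions form a definable family. By (D3) there is an integer $A\ge2$, \emph{independent of $x$ and $H$}, such that
\begin{equation}\label{loj}
\dist(v,C(x)\cap H)\le K_{x,H}\,\dist(v,H)^{1/A}\qquad\forall v\in C(x).
\end{equation}
We take $k:=A^n$.

Consider the definable set of the pairs $(x,\rho)$ for which there is a pseudo-loop of size $\rho$ at $x$ with $N_0$ entries. After a generic shrinking, it either misses or contains $O\times\,]0,\rho_0[$. In the first case, Lemma \ref{discretize} shows that the conclusion holds for $\V^0$. In the second case, (D1) and (D2) give, generically, an analytic family of pseudo-loops of size $\tau^q$. We apply Proposition \ref{key} to it, and keep the notation $v_i,e,F_j,E_j$.

\emph{Step 2: neutrality up to a high order.} Choose $b\ge2$ such that the fields and brackets of $\V^0$ of weight at most $b-1$ span $D$. Let $\W$ be the scaled subsystem formed by $\V^0$ and by the fields $v_i(x,\tau^b)$. After a generic shrinking it is regular. Denote its spaces by $F^\W_j,E^\W_j$.

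The fields $\partial/\partial s_h$ are sections of $F^\W_{b-1}$, and $v_{ij}$ is a section of $F^\W_{bj}$. By \eqref{filtration},
\[
F_j\subset F^\W_{bj},\qquad E_j+D\subset E^\W_{bj}\qquad(1\le j\le ke).
\]
By Proposition \ref{key}(i) and the neutrality of $\V^0$, the subsystem $\W$ satisfies \eqref{neutral} at all weights up to $kbe$. By the definition of $e$, analyticity and regularity, $F^\W_{be}$ strictly contains $D$.

The $n+1$ nested distributions $F^\W_{A^tbe}$, $t=0,\dots,n$, are nonzero, so two consecutive ones coincide. Hence there is $J$, with $be\le J\le kbe$, such that
\[
D':=F^\W_J=F^\W_{AJ}.
\]
The distribution $D'$ strictly contains $D$. It is involutive, since $[D',D']\subset F^\W_{2J}\subset D'$.

\emph{Step 3: exact neutrality.} Let $w\in\W$. Its coefficients of weight at most $AJ$ are tangent to $D'$. Thus the vector $w(x,\tau)/\tau\in C(x)$ is at distance $O(\tau^{AJ})$ from $D'(x)$. Let $w'(x,\tau)$ be the point of $\tau C(x)\cap D'(x)$ nearest to $w(x,\tau)$. By \eqref{loj},
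\[
w'(x,\tau)-w(x,\tau)=O(\tau^{J+1})\qquad\text{for each }x.
\]
The maps $w'$ are definable and bounded. By (D2), after a generic shrinking there is $q'$ such that the maps $w'(x,\tau^{q'})$ are analytic. They form a scaled subsystem $\W'$.

Up to weight $q'J$, the coefficients of $\W'$ are those of the fields $w(x,\tau^{q'})$. So $\W'$ satisfies \eqref{neutral} up to that weight, its spaces up to that weight have constant dimension, and $F^{\W'}_{q'J}=D'$. All the coefficients of $\W'$ are tangent to the involutive distribution $D'$. Therefore $E^{\W'}_j=F^{\W'}_j=D'$ for $j>q'J$, and \eqref{neutral} holds at these weights too. Thus $\W'$ is regular and neutral, with distribution $D'$. \qed

\subsection{The ball-box estimate}

\begin{proposition}\label{ballbox}
Assume Hypothesis {\bf S}, and let \eqref{C} have a regular, neutral, bracket generating scaled subsystem on $O$. Then condition {\rm(c)} of Theorem \ref{main} holds generically on $O$.
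\end{proposition}

\begin{proof}
Write $\mathbf t(x,x')=T(x,x')+T(x',x)$. By \eqref{holder} we may assume that $\mathbf t(x,x')\le K|x-x'|^{1/k}$ on $O$ for some integer $k$. We use pseudo-loops with this $k$ and with $D=0$.

Let $\mathcal B(x,\rho)$ be the definable set of the points occurring in pseudo-loops of size $\rho$ at $x$ with $N_0$ entries. For $x$ in a smaller ball and small $\rho$, Lemma \ref{discretize} gives
\begin{equation}\label{incl}
B(x,c\rho^k)\subset\{x':\mathbf t(x,x')<\rho\}\subset\mathcal B(x,\rho),
\end{equation}
with $c>0$. The polynomials of $\PP$ vanishing at $x$ form a space of dimension $\nu-1$. Choose $\nu-1$ points $Z_a\in\mathcal B(x,\rho)$ at which the evaluation determinant of this space has at least half its supremum in absolute value. The supremum is positive by \eqref{incl}. By Cramer's rule,
\begin{equation}\label{fekete}
\sup_{\mathcal B(x,\rho)}|\varphi|\le2\sum_a|\varphi(Z_a)|\qquad\forall\varphi\in\PP\text{ with }\varphi(x)=0.
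\end{equation}
Choose a pseudo-loop containing each $Z_a$, and juxtapose them. By (D1) and (D2), after a generic shrinking all these choices are analytic in $(x,\tau)$, where $\rho=\tau^q$. Apply Proposition \ref{key}.

By part (ii) of that proposition, $|Z_a-x|=O(\tau^e)$. By \eqref{fekete} for linear polynomials, $\mathcal B(x,\tau^q)$ lies within $O(\tau^e)$ of $x$. Let $\zeta_h$ be the components of $\Phi_x^{-1}$, and let $\varphi_h$ be their Taylor polynomials of degree $k$ at $x$. Since $a_h\le ke+1$,
\[
\zeta_h-\varphi_h=O(\tau^{(k+1)e})=O(\tau^{a_h})\qquad\text{on }\mathcal B(x,\tau^q).
\]
Part (ii) also gives $\zeta_h(Z_a)=O(\tau^{a_h})$. Applying \eqref{fekete} to $\varphi_h$, we obtain
\begin{equation}\label{outer}
\zeta_h=O(\tau^{a_h})\qquad\text{on }\mathcal B(x,\tau^q),
\end{equation}
locally uniformly in $x$.

Comparison with \eqref{incl} gives $a_h\le qk\le ek$ for all $h$. Hence $F_{ke}=\R^n$, and the auxiliary fields of weight $ke+1$ are superfluous. By Proposition \ref{key}(i), the subsystem $(v_i)$ is regular, neutral and bracket generating. Since $v_i\in\tau^qC$, Proposition \ref{suff} gives
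\begin{equation}\label{inner}
\mathbf t(x,x')=O(\tau^q)\qquad\text{if }|\zeta_h(x')|\le\tau^{a_h}\text{ for all }h.
\end{equation}
Set $\omega_h:=a_h/q$, which is at least $1$ because $a_h\ge e\ge q$. The upper bound in (c) is \eqref{inner} with $\tau^q=\max_h|\zeta_h|^{1/\omega_h}$. The lower bound follows from \eqref{incl} and \eqref{outer} with $\tau^q=2\,\mathbf t(x,x')$.
\end{proof}

\section{Control-polynomial systems}\label{secpol}

\subsection{Monomial subsystems}

Let $f(x,u)=\sum_{1\le|\alpha|\le d}u^\alpha f_\alpha(x)$, with analytic coefficients, and let $U$ be a compact semialgebraic neighborhood of $0$. A first supply of scaled subsystems is obtained by choosing positive integers $\kappa_0,\dots,\kappa_m$ and setting
\[
v_c(x,\tau):=\tau^{\kappa_0}f\big(x,(c_1\tau^{\kappa_1},\dots,c_m\tau^{\kappa_m})\big),\qquad c\in\{-d,\dots,d\}^m.
\]
The monomials $c^\alpha$ are linearly independent on this grid. So the spaces $F_j,E_j$ are those of the family $(f_\alpha)$, where $f_\alpha$ has weight $j(\alpha)=\kappa_0+\sum_i\kappa_i\alpha_i$. The sum over $c$ involves only the multi-indices whose entries are all even. Hence the subsystem is neutral as soon as
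\[
f_\alpha(x)\in E_{j(\alpha)}(x)\qquad\text{for all $x$ and all $\alpha\in(2\mathbb N)^m$ with $1\le|\alpha|\le d$.}
\]
The near-control-affine systems of \cite{LMR} have no such terms, so the condition is empty for them. System \eqref{heis} has such terms, and satisfies the condition for suitable weights when $d\ge4$.

\subsection{Reduced velocities}\label{reduced}

From now on we assume Hypothesis {\bf P}. We first remove the directions which cost nothing, by the extension technique of Jurdjevic and Kupka \cite{JK,Jur}.

Set $\Delta_0=0$. Given an involutive analytic distribution $\Delta_j$, let $\Gamma_j(x)\subset\R^n\times\R$ be the closed convex cone generated by
\[
(f,l)(x,U),\qquad(0,1),\qquad\Delta_j(x)\times\{0\}.
\]
Since $l\ge0$, the largest linear subspace of $\Gamma_j(x)$ has the form $H_j(x)\times\{0\}$. It depends definably on $x$. After a generic shrinking, $H_j$ is an analytic distribution, and its iterated brackets span a distribution $\Delta_{j+1}$ of constant rank. We have $\Delta_j\subset H_j\subset\Delta_{j+1}$, so the sequence is stationary after at most $n$ steps. Let $\Delta_*$ and $\Gamma_*$ be the final objects. The largest linear subspace of $\Gamma_*(x)$ is then $\Delta_*(x)\times\{0\}$. The \emph{reduced velocity map} is
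\[
C_*(x):=\{v\in\R^n:\ |v|\le1,\ (v,1)\in\Gamma_*(x)\}.
\]

Call a smooth map $(Y,c):O\to\R^n\times\R$ \emph{attainable} if it has the following property. For every integral curve $\gamma:[0,t]\to O$ of $Y$ and every $\eta>0$, some piecewise constant control steers $\gamma(0)$ to within $\eta$ of $\gamma(t)$, staying within $\eta$ of the image of $\gamma$, at a cost less than $\int_0^tc(\gamma)+\eta$.

\begin{lemma}\label{attain}
Every smooth section of $\Gamma_*$ is attainable.
\end{lemma}

\begin{proof}
The maps $(f,l)(\cdot,u)$ and $(0,1)$ are attainable. Approximate motions can be concatenated, by continuous dependence on the initial point. Therefore attainability is preserved by multiplication by nonnegative smooth functions (reparameterization), by sums (Trotter's formula), and by locally uniform convergence to a smooth limit. By the commutator formula for flows, if $(\pm Y,0)$ and $(\pm Z,0)$ are attainable, so are $(\pm[Y,Z],0)$.

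Suppose that $(Y,0)$ is attainable for every smooth section $Y$ of $\Delta_j$. By a partition of unity, a smooth section of $\Gamma_j$ is a locally uniform limit of combinations of attainable maps with nonnegative smooth coefficients. So it is attainable. This applies to $(\pm Y,0)$ for sections $Y$ of $H_j$. Taking brackets, we recover the assumption for $\Delta_{j+1}$, and we conclude by induction.
\end{proof}

\begin{lemma}\label{cheap}
Generically there is $K$ with the following property. Every closed trajectory of \eqref{sys} in $O$ of cost less than $\varepsilon$ can be reparameterized so that $\dot\gamma\in C_*(\gamma)+\Delta_*(\gamma)$, with duration at most $K\varepsilon$.
\end{lemma}

\begin{proof}
Let $y$ be a local analytic submersion with $\ker dy=\Delta_*$. The image of $\Gamma_*(x)$ under $(v,c)\mapsto(dy(x)v,c)$ is a closed convex cone containing no line. So some linear form is at least twice the norm on it. By (D1), this form can generically be chosen continuous in $x$. On a small ball we thus have a constant pair $(\lambda,\lambda_0)$ such that
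\[
\langle\lambda,dy(x)v\rangle+\lambda_0c\ge|dy(x)v|\qquad\forall(v,c)\in\Gamma_*(x).
\]
Integrating along a closed trajectory $\gamma$, we get $\int|\dot y|\,dt\le\lambda_0\int l\,dt$.

Let $v^\perp$ be the component of $\dot\gamma$ orthogonal to $\Delta_*$. Then $|v^\perp|\le K'|\dot y|$ and $(v^\perp,l)\in\Gamma_*(\gamma)$. Define a new time $\sigma$ by $\dot\sigma=|v^\perp|+l+\eta$, where $\eta>0$ is so small that $\int\eta\,dt\le\varepsilon$. Then $v^\perp/\dot\sigma\in C_*(\gamma)$, and the new duration is at most $(K'|\lambda_0|+2)\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{mainpol}}

Let $(Y_h)$ be an analytic orthonormal frame of $\Delta_*$. The fields $\pm\tau Y_h$, together with $0$, form a regular neutral scaled subsystem of $C_*$ with distribution $\Delta_*$. Apply Theorem \ref{loops} to it, and let $D\supset\Delta_*$ be the resulting distribution. We may assume that Lemma \ref{cheap} applies on $O$, and that the Lie rank of the fields $f(\cdot,u)$ is constant.

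\emph{The case $D=\R^n$.} Condition (b) holds on $O$. Given distinct $x,x'$ near $x_0\in O$, apply Proposition \ref{suff}(i) with $\tau$ a fixed multiple of $|x-x'|^{1/L}$. Each field $v$ used there satisfies $|v|\le\tau$ and $(v,\tau)\in\Gamma_*$. By Lemma \ref{attain}, $x$ can be steered arbitrarily close to $x'$, with cost and diameter $O(|x-x'|^{1/L})$.

In particular there is no local first integral, so the Lie rank is $n$. By Krener's theorem there is a nonempty open set, as close to $x'$ as we wish, whose points are steered exactly to $x'$ with arbitrarily small cost and diameter. Steering $x$ into this set proves (c), with $\theta=1/L$. Clearly (c) implies (a).

\emph{The case $D\ne\R^n$.} By Lemma \ref{cheap} and Theorem \ref{loops}, closed trajectories of sufficiently small cost and diameter are tangent to $D$. Suppose that (a) holds at some $x_0\in O$. Then there is no local first integral, so the Lie rank is $n$. By Krener's theorem and the implicit function theorem, there is a nonempty open set $O_1$, as close to $x_0$ as we wish, with this property: each of its points is reached, with small cost and diameter, from every point close enough to $x_0$.

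By (a), any point of $O_1$ can be steered close to $x_0$, and from there to any other point of $O_1$. So any two points of $O_1$ lie on a closed trajectory of small cost and diameter, hence on the same plaque of $D$. This is absurd. Thus (a) fails throughout $O$, and so does (c). Condition (b) fails too, since by the first case it would imply (c) at the regular points of the subsystem.

\emph{Minimum Restraint Functions.} It remains to show that \eqref{MRF}, with $p_0>0$, implies (a). We use the sampling argument of \cite[Section 3]{LMR}, in a form which does not need the uniform continuity hypothesis made there.

Fix a small $\varepsilon>0$. Let $z\in B(x_0,\varepsilon)$ be so close to $x_0$ that $W(z)$ is less than both $p_0\varepsilon$ and the minimum of $W$ on $\partial B(x_0,\varepsilon)$. For $0<\mu<W(z)$, the set
\[
\Sigma:=\{x:\ |x-x_0|\le\varepsilon,\ \mu\le W(x)\le W(z)\}
\]
is compact, and so is the graph of $D^*W$ over it. Hence there are $\beta>0$ and finitely many control values such that, at each point of this graph, one of them makes the expression in \eqref{MRF} less than $-2\beta$. By semiconcavity there is $\delta>0$ such that, from each $x\in\Sigma$, one of these constant controls gives
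\[
W(x(t))+p_0\int_0^tl\le W(x)-\beta t\qquad\forall t\in[0,\delta].
\]
Iterating from $z$, we stay in $B(x_0,\varepsilon)$ and reach $\{W<\mu\}$ in finitely many steps, at a cost at most $W(z)/p_0<\varepsilon$. As $\mu\to0$ the end points tend to $x_0$. This is (a). \qed

\appendix
\section{Proofs of Lemmas \ref{blowup} and \ref{semigroup}}

\begin{proof}[Proof of Lemma \ref{blowup}]
Put $e_h=\tau^{a_h}g_h$. By \eqref{filtration}, the structure functions of the frame $(e_h)$ are polynomials in $\tau$ with analytic coefficients. They define a bilinear map $c(x,\tau)$ on $\R^n$, and $c(x,0)$ is the bracket of $\g_x$.

For $\tau>0$, let $\Theta(z)$ be the matrix of $d\Psi_{x,\tau}(z)$ in the frame $(e_h)$. Apply the structure equations of the dual coframe to the surface $(t,\epsilon)\mapsto\Psi_{x,\tau}(t(z+\epsilon z'))$. We find that $b(t):=t\,\Theta(tz)z'$ solves
\[
\dot b=z'-c\big(\Psi_{x,\tau}(tz),\tau\big)(z,b),\qquad b(0)=0.
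\]
This linear equation is analytic in $(x,z,\tau)$ across $\tau=0$, and so is $\Theta$. At $\tau=0$ we have $\Psi_{x,0}\equiv x$, whence
\[
\Theta(z)=\frac{1-e^{-\operatorname{ad}z}}{\operatorname{ad}z}.
\]
This is the left Maurer--Cartan form of $G_x$, which is invertible by nilpotency.

Since $w_j$ is a section of $F_j$, we can write $w=\sum_h\lambda_h(x,\tau)e_h$ with $\lambda$ analytic and $\lambda(x,0)=\bar w$. The pull-back of $w$ is $\Theta(z)^{-1}\lambda(\Psi_{x,\tau}(z),\tau)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{semigroup}]
Let $S$ be the semigroup of all the products in the statement, including the empty one. Since $\g$ is nilpotent, $\mathcal S$ generates it. By Krener's theorem some product map has full rank at positive times, so $S$ has interior points. Appending further factors preserves the rank. It therefore suffices to prove that $S=G$.

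We argue by induction on the step, the abelian case being the hypothesis. Let $Z$ be the last nontrivial term of the lower central series, viewed as a central vector subgroup. By induction, $SZ=G$.

Take $a\in\g$, and $b$ in the next-to-last term of the series. Then $S$ contains $e^{\pm a}$ and $e^{\pm b}$ up to factors in $Z$. Multiplying the $N$-th powers of these four elements in the order of a commutator, we find that $S\cap Z$ contains $N^2[a,b]+Nc$, with $c\in Z$ independent of $N$. The elements $[a,b]$ form a symmetric spanning subset of $Z$. Taking $N$ large, we see that finitely many elements of $S\cap Z$ positively span $Z$. Rounding coefficients to integers, we deduce that $S\cap Z$ meets every ball of $Z$ of some fixed radius.

Since $SZ=G$, an interior point of $S$ can be multiplied into $Z$ by an element of $S$. So the semigroup $S\cap Z$ has interior in $Z$, and it contains balls $B$ of arbitrarily large radius. For every $z\in Z$ the ball $z-B$ meets $S\cap Z$, whence $z\in S$. Thus $Z\subset S$, and $S=G$.
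\end{proof}

\end{document}
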